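\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Top}{\operatorname{top2}}
\newcommand{\Complete}{\operatorname{Complete}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\pos}[1]{[#1]_{+}}
\newcommand{\avg}[1]{\Bigl\langle #1\Bigr\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bmm}{\mathbf{m}}
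\newcommand{\bo}{\mathbf{o}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Beyond $1/2$ with Deferred Labels:\\ $k$-Submodular Maximization under Multiple Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonnegative $k$-submodular maximization under $d$ knapsack constraints when the algorithm only selects elements and their labels are chosen optimally afterwards. For $k\ge2$ and fixed $d$, we give a randomized polynomial-time $0.501$-approximation, without assuming monotonicity. For $k=2$ and for large $k$, this exceeds the oracle threshold of algorithms that output labels. Any ratio above $0.5904$ needs exponentially many value queries.
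We also determine, up to a constant factor, the budgets needed for ratio $1-\varepsilon$. Enlarging them by $(2+o(1))/\varepsilon$ suffices, and $(1+o(1))/\varepsilon$ suffices for monotone objectives. A factor $(1/2-o(1))/\varepsilon$ is necessary, even for monotone objectives under a cardinality constraint and even with an oracle for exact unconstrained maximization. For $k=1$ the factor is known to be $\Theta(\log(1/\varepsilon))$ in the monotone case, and we prove that it is $\Theta(1/\varepsilon^2)$ in general.
\end{abstract}

\section{Introduction}\label{sec:intro}
In $k$-submodular maximization under knapsack constraints, the budgets pay for elements and the labels are free.
A sensor site, for example, must be acquired now, while its operating mode can be tuned later.
Chen, Gao, Jiang, and Yang~\cite{cgjy} obtained a $(1/2-\varepsilon)$-approximation for non-monotone objectives under a fixed number of knapsacks.
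The constant $1/2$ is optimal for $k=2$ and as $k\to\infty$~\cite{fmv,wz,ity}.

Both lower bounds, however, come from instances with no budget at all.
There it is optimal to select every element, and the whole difficulty lies in the labels.
These bounds therefore leave the following question open.
\begin{quote}
\emph{How well can the budgets be spent if the labels are chosen optimally afterwards?}
\end{quote}
Let $f^*(S)$ be the largest value of a labeling supported in $S$.
In the \emph{deferred-label problem}, the algorithm has a value oracle for $f$, outputs a set $S$, and receives $f^*(S)$.
The optimum $\OPT$ is the same as in the usual problem.
The algorithm cannot evaluate its own objective, since computing $f^*(S)$ is an unconstrained $k$-submodular maximization problem.
A \emph{labeling oracle} returns an optimal labeling of any queried set.
Our algorithms do not use one; a single call at the end turns their output into a labeling.

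\begin{theorem}[Main results, informal]\label{thm:informal}
Fix the number $d\ge1$ of knapsacks. The algorithms below are randomized and run in polynomial time. The lower bounds hold under a cardinality constraint, against subexponentially many queries.
\begin{enumerate}
\item For $k\ge2$, ratio $0.501$ is achievable within the original budgets, and no ratio above $0.5904$ is.
\item For $k\ge2$, ratio $1-\varepsilon$ is achievable with budgets enlarged by $(2+o(1))/\varepsilon$, or by $(1+o(1))/\varepsilon$ if $f$ is monotone. A factor $(1/2-o(1))/\varepsilon$ is necessary, even for monotone $f$ and with a labeling oracle.
\item For $k=1$ and non-monotone $f$, the factor needed for ratio $1-\varepsilon$ is $\Theta(1/\varepsilon^2)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:enlarged} and~\ref{thm:original} state the guarantees precisely, and Theorems~\ref{thm:lower}--\ref{thm:lower-original} state the lower bounds.
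For $k=2$ and for $k\ge251$, the first part shows that selecting alone is strictly easier than selecting and labeling.
It remains strictly harder than monotone submodular maximization, because $0.5904<1-1/e$.
The other parts show that labels raise the required budget for monotone objectives and lower it for non-monotone ones; see Table~\ref{tab:results}.
The algorithm of the second part also allows $d$ to be part of the input, with factor $O(1/\varepsilon+\log d)$.

\begin{table}[tbp]
\centering\small
\caption{Ratios under a fixed number of knapsacks, and budget factors under a cardinality constraint. Bold entries are proved here.}
\label{tab:results}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
 & Monotone & Non-monotone\\
\midrule
\multicolumn{3}{@{}l}{\emph{Approximation ratio, $k\ge2$}}\\
Labels output, original budgets & $1/2-\varepsilon$ \cite{zhw} & $1/2-\varepsilon$ \cite{cgjy}\\
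Labels output, unlimited budgets & $\le k/(2k-1)$ \cite{chen} & $\le1/2$ for $k=2$ \cite{fmv,wz}\\
Labels deferred, original budgets & $\mathbf{0.501}$ & $\mathbf{0.501}$, and $\le\mathbf{0.5904}$\\
\midrule
\multicolumn{3}{@{}l}{\emph{Budget factor for ratio $1-\varepsilon$ with deferred labels}}\\
$k=1$ & $\Theta(\log(1/\varepsilon))$, see \cite{fk} & $\boldsymbol{\Theta(1/\varepsilon^2)}$; upper bound cf.~\cite{crawford}\\
$k\ge2$ & $\boldsymbol{\Theta(1/\varepsilon)}$ & $\boldsymbol{\Theta(1/\varepsilon)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical overview}
We bound $f^*(S)$ by exhibiting two labelings of $S$.
One is a tentative labeling that the algorithm builds.
The other adds the optimum labels on the selected elements that are still unlabeled, and is used only in the analysis.
The second labeling loses value in two ways: some optimum elements are not selected, and some carry a tentative label.

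The algorithm repeatedly solves a linear program on the current marginals and selects according to the average of the solutions.
The dual solution gives each element a price.
An unselected optimum element costs at most its price.
A selected element is labeled at a rate equal to its price divided by its marginal, so overwriting it also costs at most its price.
With budgets enlarged by $\beta$, the selected elements have at least $\beta$ times the total price of the optimum.
Hence either the tentative labeling is valuable or the second labeling loses little.

Within the original budgets, we run a similar process but label only a small fraction of the selection.
If little gain comes from outside the optimum, the averaged selection is good.
Otherwise the tentative labeling has gained more than the comparison labeling has lost, and we complete it greedily.
The completion starts with a budget deficit $\delta$.
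The Bellman coefficient of~\cite{cgjy} charges $\Theta(\delta)$ for this deficit, which would cancel the advantage.
We construct a coefficient that charges only $O(\delta^{8/5})$.
Since the two outcomes cannot be compared, the algorithm chooses between them at random.

The lower bounds on the budget factor hide a labeling of one group of elements and a subset of a second group.
The subset differs from the decoys around it only when the hidden labeling is used.
For $k\ge2$, the hidden labeling is in turn optimal only when many elements of the subset are present.
Thus each hidden object conceals the other, even from a labeling oracle.

\subsection{Related work}
\paragraph{$k$-submodular maximization.}
Ward and \v{Z}ivn\'y~\cite{wz} characterized $k$-submodularity by marginals and transferred the $1/2$ oracle bound of~\cite{fmv} to $k=2$.
Iwata, Tanigawa, and Yoshida~\cite{ity} obtained the unconstrained ratios $1/2$ in general and $k/(2k-1)$ for monotone objectives.
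Chen~\cite{chen} proved the latter optimal.
Under constraints, Chen et al.~\cite{top2} introduced the proportional top-2 rule and reached $1/2$ for one knapsack.
Continuous methods are developed in~\cite{zhw,aggarwal,wwy}.
All these algorithms output labels, as do bicriteria algorithms for $k$-submodular cover~\cite{cover}.
They are therefore subject to the unconstrained thresholds, however large the budgets are.

\paragraph{Ordinary submodular maximization.}
For monotone functions with $k=1$ we have $f^*=f$, and the tight budget factor is about $\ln(1/\varepsilon)$; see Feldman and Kuhnle~\cite{fk}.
For non-monotone functions and one knapsack, Crawford~\cite{crawford} obtains ratio $1/2-\varepsilon$ with factor $O(1/\varepsilon^2)$ by applying an unconstrained algorithm to a union of greedy solutions.
Our upper bound for $k=1$ is essentially implicit in that approach when $d=1$; the matching lower bound is new.
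Feldman and Kuhnle~\cite{fk} reduced the factor for ratio $1/2-\varepsilon$ to $O(1/\varepsilon)$.
Kuhnle~\cite{pruning} studies pruning, where the retained set must contain a good solution that is feasible for the original budget.
Here every selected element is paid for and may be used.

\paragraph{Relation to earlier analyses.}
Our averaging process is a variant of continuous greedy~\cite{ccpv} on the $k$-multilinear extension~\cite{zhw}.
Sampling inversely to marginal gains was used for deletion-robust maximization by Zhang, Tatti, and Gionis~\cite{ztg}.
Proposition~\ref{prop:complete} follows the multi-resource Bellman argument of~\cite{cgjy}, including its smoothing over rows and its enumeration of guesses with shared randomness.
The new ingredient there is the coefficient.
The lower bounds use the indistinguishability method of~\cite{fmv,msv,vondrak}.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the notation and the label rules.
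Section~\ref{sec:core} analyzes the averaging process.
Sections~\ref{sec:enlarged} and~\ref{sec:original} apply it to enlarged and original budgets, and Section~\ref{sec:lower} proves the lower bounds.
The appendices verify the Bellman coefficient and the hard functions.

\section{Preliminaries}\label{sec:prelim}
Let $V$ have $n\ge1$ elements and let $k\ge1$.
A labeling is a map $\bs:V\to\{0\}\cup[k]$, and $\supp(\bs)$ is the set of elements with a nonzero label.
Write $\bs\preceq\bz$ if $\bz$ agrees with $\bs$ on $\supp(\bs)$.
For $e\notin\supp(\bs)$, let $\Delta_{e,i}f(\bs)$ be the change in $f$ when $e$ receives label $i$.
Call $\bv\in\R^k$ \emph{pairwise monotone} if $v_i+v_\ell\ge0$ for all $i\ne\ell$.
By~\cite{wz}, $f$ is $k$-submodular exactly when every marginal vector $(\Delta_{e,i}f(\bs))_{i\in[k]}$ is pairwise monotone and $f$ is orthant submodular:
\[
\Delta_{e,i}f(\bs)\ge\Delta_{e,i}f(\bz)\qquad(\bs\preceq\bz,\ e\notin\supp(\bz)).
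\]
For $k=1$ this is ordinary submodularity.
We always assume $f\ge0$, and we write $\pos a=\max\{a,0\}$.

The $d$ budgets are normalized to one, and individually infeasible elements are discarded.
Thus element $e$ has a cost vector $\bc_e=(c_{j,e})_{j\in[d]}\in[0,1]^d$.
Put $c_j(S)=\sum_{e\in S}c_{j,e}$.
A set $S$ is \emph{$\beta$-feasible} if $c_j(S)\le\beta$ for every $j$, and \emph{feasible} if it is $1$-feasible.
A labeling is feasible if its support is. Let
\[
f^*(S)=\max_{\supp(\bs)\subseteq S}f(\bs),\qquad
\OPT=\max_{S\text{ feasible}}f^*(S),\qquad
\mathcal P_\beta=\Bigl\{\by\in[0,1]^V:\sum_ey_e\bc_e\le\beta\one\Bigr\}.
\]
Orthant submodularity and nonnegativity make $f^*$ subadditive.
If $M$ is the largest value of a labeling with at most one element, then $M\le\OPT$ and $f\le nM$.
We may assume $M>0$.
Running times count oracle calls, linear programs of polynomial size, and real arithmetic including exponentials.

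\begin{table}[!htb]
\centering\small
\caption{Main notation.}
\renewcommand{\arraystretch}{1.13}
\begin{tabularx}{\textwidth}{@{}p{.16\textwidth}X@{}}
\toprule
Symbol & Meaning\\
\midrule
$F,\ F^*$ & Expectations of $f$ and $f^*$ under independent sampling.\\
$\beta$ & Factor by which the budgets are enlarged.\\
$\by^t,\ \bar\by$ & Fractional selection at step $t$, and its average over all steps.\\
$\bx,\ \bz$ & Tentative fractional labeling, and its completion by the comparison labels.\\
$\lambda_e,\ \pi_e,\ \rho_e$ & Largest estimated marginal, price, and labeling rate of $e$.\\
$\bq_e,\ G_e$ & Label distribution of $e$, and its expected gain under the proportional rule.\\
$\Lambda(u)$ & Bellman coefficient at budget deficit $u$.\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Two top-2 rules}
Let $k\ge2$ and $\bg\in\R^k$.
The \emph{proportional rule} $(\bq,G)=\Top(\bg)$ chooses one of the two largest entries of $\bg$ with probability proportional to its positive part, and sets $G=\bq\T\bg$.
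If no entry is positive, it chooses a largest entry and sets $G=0$.
Put $A=(\sqrt2-1)/2$ and $Q=1+A$.

\begin{lemma}[{Proportional certificate; \cite{top2}, \cite[Lemma 2.1]{cgjy}}]\label{lem:top2}
Let $\bv\le\bg$ be pairwise monotone and let $(\bq,G)=\Top(\bg)$.
Then $v_i-\bq\T\bv\le G$ and $g_i\le QG$ for every $i$, and $-\bq\T\bv\le AG$.
\end{lemma}

With large budgets we cannot afford the loss $AG$.
The \emph{balanced rule} chooses uniformly between the two largest entries if both are positive, and chooses a largest entry otherwise.
Similar fixed probabilities appear in~\cite{ity}.

\begin{lemma}[Balanced certificate]\label{lem:balanced}
Let $\bv\le\bg$ be pairwise monotone and let $\bq$ be the balanced distribution for $\bg$.
Then $\bq\T\bg\ge\frac12\max_ig_i\ge0$ and $\bq\T\bv\ge0$.
\end{lemma}
\begin{proof}
Let $g_1\ge g_2$ be the largest entries; pairwise monotonicity gives $g_1\ge0$.
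If $g_2>0$, then $\bq\T\bg\ge g_1/2$ and $\bq\T\bv=(v_1+v_2)/2\ge0$.
Otherwise $\bq\T\bg=g_1$ and $\bq\T\bv=v_1\ge-v_2\ge-g_2\ge0$.
\end{proof}

\subsection{Fractional labelings and sampling}
A fractional labeling $\bx$ assigns to each element a vector $\bx_e\in\R_{\ge0}^k$ with $|\bx_e|=\sum_ix_{e,i}\le1$.
Sample $\bs$ by giving each $e$, independently, label $i$ with probability $x_{e,i}$ and label $0$ otherwise.
Put $F(\bx)=\E f(\bs)$.
The function $F$ is affine in each $\bx_e$.
Its gradient $\nabla_eF(\bx)\in\R^k$ is the expected marginal vector of $e$ at $\bs$ with $e$ removed.
This vector is pairwise monotone and has entries in $[-nM,nM]$.
By coupling, each entry is nonincreasing in $\bx$ and is $2nM$-Lipschitz in the $\ell_1$ norm.

For $\by\in[0,1]^V$, let $F^*(\by)=\E f^*(S)$, where $S$ contains each $e$ independently with probability $y_e$.
Another coupling gives
\begin{equation}\label{eq:dominate}
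F^*(\by)\ge F(\bx)\qquad\text{whenever }|\bx_e|\le y_e\text{ for all }e.
\end{equation}
We also use the fact that the multilinear extension of a submodular set function $\varphi$ dominates its Lov\'asz extension~\cite{vondrak}. For $S$ sampled from $\by$, this reads
\begin{equation}\label{eq:lovasz}
\E\varphi(S)\ge\int_0^1\varphi(\{e:y_e>a\})\,\mathrm da.
\end{equation}
Applying~\eqref{eq:lovasz} to the restrictions of an optimal labeling of each set gives
\begin{equation}\label{eq:thin}
F^*((1-\gamma)\by)\ge(1-\gamma)F^*(\by)\qquad(0\le\gamma\le1).
\end{equation}

\begin{lemma}[Discarding a rare event]\label{lem:rare}
Let $S$ be sampled from $\by\in\mathcal P_\beta$, where $\beta\ge1$.
If an event $\mathcal E$ has probability at most $p$, then $\E[f^*(S)\one_{\mathcal E}]\le5d\beta\sqrt p\,\OPT$.
\end{lemma}
\begin{proof}
Pack $S$ into feasible sets, opening a new set whenever the next element does not fit.
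Any two consecutive sets together exceed some budget.
Subadditivity therefore gives $f^*(S)\le(1+2\sum_jc_j(S))\OPT$.
Since $\E c_j(S)^2\le\beta^2+\beta\le4\beta^2$, the right side has $L^2$ norm at most $5d\beta\OPT$.
Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{An averaged selection}\label{sec:core}
Both algorithms use the following process, with different rules in step~2.
It maintains a selection and a tentative labeling separately.

\begin{algorithm}[Averaging process with accuracy $0<\eta<1$]\label{alg:average}
Set $T=\lceil8n^3/\eta\rceil$ and $\bx^0=\zero$. For $t=0,\ldots,T-1$:
\begin{enumerate}
\item Estimate $\nabla_eF(\bx^t)$ by a vector $\bg_e^t$ for every $e$, and put $\lambda_e^t=\max_i\pos{g^t_{e,i}}$.
\item Choose $\by^t\in[0,1]^V$, rates $0\le\rho_e^t\le y_e^t$, and distributions $\bq_e^t$ on $[k]$.
\item Set $\bx_e^{t+1}=\bx_e^t+\rho_e^t\bq_e^t/T$ for every $e$.
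\end{enumerate}
Return $\bx=\bx^T$ and $\bar\by=\langle\by^t\rangle$, where $\langle\cdot\rangle$ denotes the average over $t=0,\ldots,T-1$.
\end{algorithm}

Call a run \emph{accurate} if, for all $e$ and $t$,
\[
\nabla_eF(\bx^t)\le\bg_e^t\le\nabla_eF(\bx^t)+\frac{\eta M}{2n}\one.
\]
We use sample means shifted upward by $\eta M/(4n)$.
By Hoeffding's inequality, $\operatorname{poly}(n,k,1/\eta)$ queries make the run accurate with probability at least $1-\eta$.

For the analysis, fix any labeling $\bo$ with support $O$, and let $\one_i$ be the $i$th unit vector.
The comparison labeling is
\[
\bz_e^t=\bx_e^t+(1-|\bx_e^t|)\one_{\bo(e)}\quad(e\in O),\qquad
\bz_e^t=\bx_e^t\quad(e\notin O),\qquad \bz=\bz^T.
\]
Let $\bv_e^t=\nabla_eF(\bz^t)$.
This vector is pairwise monotone, and $\bv_e^t\le\bg_e^t$ on an accurate run because $\bz^t\ge\bx^t$.
With the convention $v^t_{e,0}=0$, define the comparison loss
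\[
\ell_e^t=v^t_{e,\bo(e)}-(\bq_e^t)\T\bv_e^t.
\]
We omit the superscript $t$ inside averages.

\begin{lemma}[Two labelings of one selection]\label{lem:average}
On an accurate run,
\begin{align}
F^*(\bar\by)\ge F(\bx)&\ge\avg{\sum_e\rho_e\bq_e\T\bg_e}-\eta M,\label{eq:gain}\\
F(\bz)&\ge f(\bo)-\avg{\sum_e\rho_e\ell_e}-\eta M,\label{eq:loss}\\
F^*(\bar\by)&\ge F(\bz)-\avg{\sum_{e\in O}(1-y_e)\lambda_e}.\label{eq:missing}
\end{align}
\end{lemma}
\begin{proof}
Since $|\bx_e|\le\bar y_e$, the first inequality of~\eqref{eq:gain} follows from~\eqref{eq:dominate}.
One step moves $\bx^t$ by at most $n/T$ and $\bz^t$ by at most $2n/T$ in the $\ell_1$ norm.
The first-order changes of $F(\bx^t)$ and $F(\bz^t)$ are
\[
\frac1T\sum_e\rho^t_e(\bq^t_e)\T\nabla_eF(\bx^t)
\qquad\text{and}\qquad
-\frac1T\sum_e\rho^t_e\ell^t_e.
\]
By the Lipschitz bound, the errors sum to at most $2n^3M/T\le\eta M/4$ and $8n^3M/T\le\eta M$, respectively.
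Replacing $\nabla_eF(\bx^t)$ by $\bg_e^t$ adds at most $\eta M/2$ to the first error.
As $F(\bx^0)\ge0$ and $F(\bz^0)=f(\bo)$, this proves~\eqref{eq:gain} and~\eqref{eq:loss}.

Obtain $\bz'$ from $\bz$ by removing mass $1-\bar y_e$ from label $\bo(e)$, for each $e\in O$.
Then $\bz'\ge\bx$ and $|\bz'_e|\le\bar y_e$ for all $e$, so $F^*(\bar\by)\ge F(\bz')$.
Since gradients are nonincreasing,
\[
F(\bz)-F(\bz')\le\sum_{e\in O}(1-\bar y_e)\,\partial_{e,\bo(e)}F(\bz').
\]
Finally, $1-\bar y_e=\langle1-y_e\rangle$, and $\partial_{e,\bo(e)}F(\bz')\le\lambda_e^t$ for every $t$ because $\bz'\ge\bx^t$.
\end{proof}

When little mass is labeled, nonnegativity gives a second bound on $F(\bz)$.

\begin{lemma}[Sparse tentative labelings]\label{lem:sparse}
If $|\bx_e|\le\delta$ for all $e$, then $F(\bz)\ge(1-3\delta)f(\bo)$.
For $k=1$, we have $F(\bz)\ge(1-\delta)f(\bo)$.
\end{lemma}
\begin{proof}
For $k\ge2$ we may assume $\delta\le1/3$.
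For $e\in O$, let $a_e\le\delta$ be the mass of $\bz_e$ on labels other than $\bo(e)$.
Replace $\bz_e$ by $(1-2a_e)\one_{\bo(e)}$, one element at a time.
If $\bv$ is the current gradient at $e$, the replacement decreases $F$ by $\sum_{i\ne\bo(e)}z_{e,i}(v_i+v_{\bo(e)})\ge0$.
It thus suffices to bound $F$ at the resulting point.

For each $e\notin O$, condition on the label it will receive if it is sampled.
Then $f$ becomes a nonnegative submodular function of the sampled set.
Elements of $O$ are sampled with probability at least $1-2\delta$, and the others with probability at most $\delta$.
The level set in~\eqref{eq:lovasz} is therefore $O$ for $\delta\le a<1-2\delta$.
For $k=1$ every $a_e$ is zero, and this interval extends to $1$.
\end{proof}

\section{Enlarged budgets}\label{sec:enlarged}
Fix $\beta\ge1$.
In step~2 of Algorithm~\ref{alg:average}, let $\by$ maximize $\sum_e\lambda_ey_e$ over $\mathcal P_\beta$.
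Let $\bp\in\R^d_{\ge0}$ be optimal dual multipliers of the budget rows, and define the price $\pi_e=\bp\T\bc_e$.
Complementary slackness gives
\begin{equation}\label{eq:slack}
y_e>0\ \Rightarrow\ \pi_e\le\lambda_e,\qquad
y_e<1\ \Rightarrow\ \lambda_e\le\pi_e,\qquad
\sum_ey_e\pi_e=\beta\|\bp\|_1.
\end{equation}
Set $\rho_e=\delta y_e\pi_e/\lambda_e$, with $\rho_e=0$ if $\lambda_e=0$.
In both cases~\eqref{eq:slack} gives $\rho_e\le\delta y_e$ and $\rho_e\lambda_e=\delta y_e\pi_e$.
The parameter $\delta$, the label rule, and the resulting ratio $\alpha(\beta)$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Objective & $\delta$ & Label rule & $\alpha(\beta)$\\
\midrule
General, $k\ge2$ & $1$ & balanced & $\beta/(\beta+2)$\\
Monotone & $1$ & largest entry & $\beta/(\beta+1)$\\
General, $k=1$ & $1/\sqrt\beta$ & the only label & $(\sqrt\beta-1)/(\sqrt\beta+1)$\\
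\bottomrule
\end{tabular}
\end{center}

\begin{proposition}[Fractional guarantee]\label{prop:fractional}
On an accurate run, $\bar\by\in\mathcal P_\beta$ and $F^*(\bar\by)\ge(\alpha(\beta)-\eta)\OPT$.
\end{proposition}
\begin{proof}
Membership follows from convexity.
Let $\bo$ be an optimal feasible labeling, and put $\Pi=\langle\|\bp\|_1\rangle$.
Feasibility of $O$ gives $\langle\sum_{e\in O}\pi_e\rangle\le\Pi$.

In the first case, Lemma~\ref{lem:balanced} gives $\bq_e\T\bg_e\ge\lambda_e/2$ and $\bq_e\T\bv_e\ge0$.
By~\eqref{eq:gain} and~\eqref{eq:slack},
\begin{equation}\label{eq:first}
F^*(\bar\by)\ge\beta\Pi/2-\eta M.
\end{equation}
Moreover, $\ell_e\le\lambda_e$ for $e\in O$ and $\ell_e\le0$ otherwise.
By~\eqref{eq:loss}, \eqref{eq:missing}, and~\eqref{eq:slack},
\begin{equation}\label{eq:second}
F^*(\bar\by)\ge\OPT-\avg{\sum_{e\in O}\bigl(y_e\pi_e+(1-y_e)\pi_e\bigr)}-\eta M\ge\OPT-\Pi-\eta M.
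\end{equation}
Averaging~\eqref{eq:first} and~\eqref{eq:second} with weights proportional to $2$ and $\beta$ eliminates $\Pi$ and proves the claim.

For monotone $f$, we have $\bv_e\ge\zero$ and $\bq_e\T\bg_e=\lambda_e$.
Thus~\eqref{eq:second} still holds, and $\beta\Pi$ replaces $\beta\Pi/2$ in~\eqref{eq:first}.

For $k=1$, inequality~\eqref{eq:gain} gives $F^*(\bar\by)\ge\delta\beta\Pi-\eta M=\Pi/\delta-\eta M$.
Lemma~\ref{lem:sparse} and~\eqref{eq:missing} give $F^*(\bar\by)\ge(1-\delta)\OPT-\Pi$.
Average these bounds with weights proportional to $\delta$ and $1$.
\end{proof}

\begin{theorem}[Enlarged budgets]\label{thm:enlarged}
Let $\beta\ge1$, $0<\eta<1$, and $L=\ln(25d^3\beta^2/\eta^2)$.
A randomized algorithm running in time $\operatorname{poly}(n,k,d,1/\eta)$ always returns a $(\beta+\sqrt{2\beta L}+L)$-feasible set $S$, and
\[
\E f^*(S)\ge(\alpha(\beta)-3\eta)\OPT.
\]
In particular, for $0<\varepsilon<1/2$, ratio $1-\varepsilon$ is attained with budget factor
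\[
\beta+O\Bigl(\sqrt{\beta\log(d/\varepsilon)}+\log(d/\varepsilon)\Bigr),
\]
where $\beta=2/\varepsilon$ for $k\ge2$, $\beta=1/\varepsilon$ for monotone $f$, and $\beta=4/\varepsilon^2$ for $k=1$.
\end{theorem}
\begin{proof}
Sample $S$ from $\bar\by$, and return $\varnothing$ instead if $S$ violates the stated bound.
Each $c_j(S)$ has mean and variance at most $\beta$.
By Bernstein's inequality, a violation has probability at most $de^{-L}=(\eta/(5d\beta))^2$.
Lemma~\ref{lem:rare} bounds the resulting loss by $\eta\OPT$.
Inaccurate runs lose at most another $\eta\OPT$, so Proposition~\ref{prop:fractional} gives the guarantee.
Each of the three choices of $\beta$ satisfies $\alpha(\beta)\ge1-\varepsilon+\varepsilon^2/3$.
Take $\eta=\varepsilon^2/9$.
\end{proof}

\section{The original budgets}\label{sec:original}
In this section $k\ge2$ and $d$ is fixed.
We first bound the cost of starting a greedy completion with part of the budgets already spent.

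\subsection{A Bellman coefficient for a budget deficit}
Let $\mu=1/Q-1/2$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(u)=\pos{\tfrac12-h(u)},\qquad
h(u)=\begin{cases}\frac\mu7(5u)^{8/5},&0\le u\le\frac15,\\[2pt]
\frac{8\mu}7e^{u-1/5}-\mu,&u\ge\frac15.\end{cases}
\end{equation}

\begin{lemma}[Coefficient inequalities]\label{lem:coefficient}
The function $\Lambda$ is nonincreasing and $1$-Lipschitz.
It satisfies $\Lambda(0)=1/2$ and $\Lambda(1/25)>0.49642$, and it vanishes at some $u<1$.
For almost every $u>0$, its derivative satisfies
\[
-Q\dot\Lambda(u)\le1-Q\Lambda(u),\qquad -Qu\dot\Lambda(u)\le1-2\Lambda(u).
\]
\end{lemma}
Appendix~\ref{app:coefficient} contains the verification.
The first inequality pays for selecting an element outside the comparison labeling, and the second for selecting one inside it.

\begin{proposition}[Completion with a deficit]\label{prop:complete}
For every $d$ and $\gamma>0$, there are $\kappa>0$ and a polynomial-time randomized procedure $\Complete(\bs_0,U,u)$ with the following property.
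Let $0\le u\le1/2$, and let $U\subseteq V\setminus\supp(\bs_0)$ have all costs at most $\kappa$.
The procedure returns $\bs\succeq\bs_0$ whose new elements form a $(1-u)$-feasible subset of $U$.
For every $\bz_0\succeq\bs_0$ such that $O=\supp(\bz_0)\setminus\supp(\bs_0)$ is a feasible subset of $U$,
\[
\E f(\bs)\ge f(\bs_0)+(\Lambda(u)-\gamma)\pos{f(\bz_0)-f(\bs_0)}.
\]
\end{proposition}
\begin{proof}
\emph{Parameters.}
Choose $\xi,\tau,\nu\in(0,1)$ so small that, with $K=(1+\nu)^4$,
\begin{equation}\label{eq:params}
\Lambda(u+\xi+\tau\ln d)/K\ge\Lambda(u)-\gamma\qquad(u\ge0).
\end{equation}
Choose $0<\kappa\le\nu\xi$ so small that $\Lambda(1-\kappa/\xi)=0$ and $e^a-1\le(1+\nu)a$ for $0\le a\le\kappa/(\xi\tau)$.
For $\br\in[0,1]^d$ and $\bmm\in[\xi,2]^d$, put
\[
u_j=1-\frac{r_j}{m_j},\qquad
\Theta=\tau\ln\sum_je^{u_j/\tau},\qquad
w_j=e^{(u_j-\Theta)/\tau},\qquad
p_j(\br,\bmm)=\frac{w_j}{m_j}.
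\]
Then $\Theta\ge\max_ju_j$ and $\bp\T\bmm=\sum_jw_j=1$.
Each $\ln p_j$ is uniformly continuous.
Hence there is a finite grid $\mathcal G\subset[\xi,2]$ such that rounding $\bmm$ up to $\mathcal G^d$ changes each $p_j$ by a factor of at most $1+\nu$.

\emph{The procedure.}
A \emph{schedule} is a componentwise nonincreasing sequence $\widehat\bmm^1,\ldots,\widehat\bmm^n$ in $\mathcal G^d$.
There are at most $(n+1)^{d|\mathcal G|}$ schedules.
Draw $n$ independent uniform numbers, shared by all schedules.
For each schedule, start with $\bs=\bs_0$ and $\br=(1-u)\one$, and continue while $U$ has an unselected element and $\min_jr_j\ge\kappa$.
At step $i$, let $(\bq_e,G_e)$ be given by the proportional rule on the marginal vector of $e$ at $\bs$, and put $\widehat\bp=\bp(\br,\widehat\bmm^i)$.
Among the unselected elements of $U$, take one with $\bc_e=\zero$ if possible, and otherwise one maximizing $G_e/\widehat\bp\T\bc_e$.
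Draw its label from $\bq_e$ using the $i$th uniform number, and subtract $\bc_e$ from $\br$.
Return the best final labeling over all schedules.
Since $\br$ stays nonnegative, the cost bound holds.

\emph{A reference run.}
Let $S$ be the set selected so far, and put $m_j=1+\xi-c_j(O\cap S)$.
Consider the run that uses the rounding of the current $\bmm$ as $\widehat\bmm^i$.
On every outcome it coincides with the run of some schedule, so it suffices to analyze it.
Each of its labels uses a fresh uniform number and has conditional law $\bq_e$.
Throughout the run,
\[
m_j\ge\xi+c_j(O\setminus S),\qquad m_j-r_j=u+\xi+c_j(S\setminus O)>0,
\]
so $0<u_j\le1$.
Let $\bz$ extend $\bs$ by the labels of $\bz_0$ on $O\setminus S$, and set
\[
D=f(\bz)-f(\bs),\qquad \Psi=Kf(\bs)+\Lambda(\Theta)\pos D.
\]

\emph{One selection.}
Condition on the history before the label of the selected element $e$ is drawn, and let primes denote the next state.
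Put $(\theta,b)=(1,2)$ if $e\in O$, and $(\theta,b)=(0,Q)$ otherwise.
The expected increase of $f(\bs)$ is $G_e$.
By Lemma~\ref{lem:top2}, the expected decrease of $f(\bz)$ is at most $(b-1)G_e$.
Jensen's inequality gives
\begin{equation}\label{eq:gap}
\E\pos{D'}\ge\pos D-bG_e.
\end{equation}
The increment $u_j'-u_j$ equals $c_{j,e}/m_j$ if $\theta=0$, and $u_jc_{j,e}/(m_j-c_{j,e})$ if $\theta=1$.
It lies in $[0,\kappa/\xi]$ and is at most $(1+\nu)\Theta^\theta c_{j,e}/m_j$.
Therefore
\begin{equation}\label{eq:Theta}
0\le\Theta'-\Theta=\tau\ln\sum_jw_je^{(u_j'-u_j)/\tau}\le(1+\nu)^2\,\Theta^\theta\,\bp\T\bc_e.
\end{equation}
If $\bc_e\ne\zero$, then orthant submodularity, Lemma~\ref{lem:top2}, and the greedy choice give
\[
\pos D\le Q\sum_{a\in O\setminus S}G_a\le QG_e\frac{\widehat\bp\T\bmm}{\widehat\bp\T\bc_e}\le\frac{(1+\nu)^2QG_e}{\bp\T\bc_e}.
\]
With~\eqref{eq:Theta}, this yields $(\Theta'-\Theta)\pos D\le KQ\Theta^\theta G_e$, which is also true when $\bc_e=\zero$.
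By Lemma~\ref{lem:coefficient}, $-\dot\Lambda\le(1-b\Lambda(\Theta'))/(Q\Theta^\theta)$ almost everywhere on $[\Theta,\Theta']$. Hence
\[
(\Lambda(\Theta)-\Lambda(\Theta'))\pos D\le K(1-b\Lambda(\Theta'))G_e.
\]
The value $\Theta'$ does not depend on the sampled label, so~\eqref{eq:gap} now gives
\[
\E\Psi'-\Psi\ge KG_e-b\Lambda(\Theta')G_e-K(1-b\Lambda(\Theta'))G_e=(K-1)b\Lambda(\Theta')G_e\ge0.
\]

\emph{Termination.}
If all of $U$ is selected, then $D=0$.
If some $r_j<\kappa$, then $\Theta\ge1-\kappa/\xi$ and $\Lambda(\Theta)=0$.
In either case the final potential is $Kf(\bs)$.
Initially $\Theta\le u+\xi+\tau\ln d$.
The run has at most $n$ steps, so taking expectations and applying~\eqref{eq:params} completes the proof.
\end{proof}

\subsection{Three candidates}
Set $\delta=1/25$ and $\gamma=10^{-6}$.
Take $\kappa$ from Proposition~\ref{prop:complete}, and decrease it so that
\begin{equation}\label{eq:kappa}
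d\kappa/\gamma^2\le(\gamma/(6d))^2.
\end{equation}
Let $V'$ consist of the elements whose costs are all at most $\kappa$, and put $H=\lceil d/(\kappa\gamma)\rceil$.

\begin{algorithm}[Selection within the original budgets]\label{alg:original}\leavevmode
\begin{enumerate}
\item For every feasible labeling $\ba$ with at most $H$ elements, put $B_j=1-c_j(\supp(\ba))$ and
\[
U=\{e\notin\supp(\ba):c_{j,e}\le\kappa B_j\text{ for all }j\}.
\]
Run $\Complete(\ba,U,0)$ with costs $c_{j,e}/B_j$, where $0/0=0$. Let $\bs_1$ be the best result.
\item Run Algorithm~\ref{alg:average} with $\eta=\gamma$ and the following rule. Put $(\bq_e,G_e)=\Top(\bg_e)$, let $\by$ maximize $\sum_eG_ey_e$ over the points of $\mathcal P_1$ supported in $V'$, and put $\rho_e=\delta y_e$.
\item Sample $\bs_0$ from $\bx$. If its support is $(\delta+\gamma)$-feasible, let $\bs_2=\Complete(\bs_0,V'\setminus\supp(\bs_0),\delta+\gamma)$. Otherwise let $\bs_2=\zero$.
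\item Sample $S_3$ from $(1-\gamma)\bar\by$, and replace it by $\varnothing$ if it is infeasible.
\item With probability $0.013/2.0302$, return $S_3$. Otherwise return the support of the better of $\bs_1$ and $\bs_2$.
\end{enumerate}
\end{algorithm}

The algorithm runs in polynomial time for fixed $d$, and all three candidates are feasible.
Let $\bo$ be an optimal feasible labeling, let $\bo'$ be its restriction to $V'$, and put $W=f(\bo')$.
The first candidate handles the case in which $W$ is noticeably below $\OPT$.

\begin{lemma}[Large optimum elements]\label{lem:large}
$\E f(\bs_1)\ge(1-2\gamma)\OPT-W/2$.
\end{lemma}
\begin{proof}
Choose $\ba\preceq\bo$ maximizing $f(\ba)-|\supp(\ba)|\OPT/H$.
Comparison with $\zero$ shows that $\ba$ has at most $H$ elements, so step~1 considers it.
At most $d/\kappa$ optimum elements lie outside $V'$, and the restriction of $\bo$ to them has value at least $\OPT-W$.
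Comparison with that restriction gives $f(\ba)\ge(1-\gamma)\OPT-W$.

Every optimum element outside $\supp(\ba)$ has marginal at most $\OPT/H$ at $\ba$, in its optimum label.
These elements have total cost at most $B_j$ in row $j$, so at most $d/\kappa$ of them lie outside $U$.
Removing those from $\bo$ leaves a labeling $\bz_0$ with $f(\bz_0)\ge(1-\gamma)\OPT$.
Proposition~\ref{prop:complete} gives $\E f(\bs_1)\ge f(\ba)/2+(1/2-\gamma)f(\bz_0)$, and the claim follows.
\end{proof}

\begin{lemma}[Small optimum elements]\label{lem:small}
Conditional on any accurate run in step~2,
\[
\E f(\bs_2)+0.013\,\E f^*(S_3)\ge0.5086\,W-4\gamma\OPT.
\]
\end{lemma}
\begin{proof}
Apply Section~\ref{sec:core} to $\bo'$, with support $O'$. Put $Z=F(\bz)$ and
\[
R=\avg{\sum_{e\in O'}y_eG_e},\qquad N=\avg{\sum_{e\notin O'}y_eG_e}\ge0.
\]
Lemmas~\ref{lem:top2} and~\ref{lem:average} give $F(\bx)\ge\delta(R+N)-\gamma\OPT$ and $Z\ge W-\delta(R+AN)-\gamma\OPT$. Thus
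\begin{equation}\label{eq:surplus}
F(\bx)+Z\ge W+(1-A)\delta N-2\gamma\OPT.
\end{equation}
The indicator vector of $O'$ is feasible for each linear program, so $\sum_{e\in O'}(1-y_e)G_e\le\sum_{e\notin O'}y_eG_e$ at every step.
Since $\lambda_e\le QG_e$, inequality~\eqref{eq:missing} gives
\begin{equation}\label{eq:selection}
F^*(\bar\by)\ge Z-QN.
\end{equation}

In steps~3 and~4, each row cost has variance at most $\kappa$, and its mean is at least $\gamma$ below the tested bound.
By Chebyshev's inequality and~\eqref{eq:kappa}, each test fails with probability at most $(\gamma/(6d))^2$.
Lemma~\ref{lem:rare}, \eqref{eq:thin}, and~\eqref{eq:selection} give
\begin{equation}\label{eq:S3}
\E f^*(S_3)\ge(1-\gamma)Z-QN-\gamma\OPT.
\end{equation}

Let $\bz_0$ extend $\bs_0$ by the labels of $\bo'$ on $O'\setminus\supp(\bs_0)$.
Then $\E f(\bs_0)=F(\bx)$ and $\E f(\bz_0)=Z$.
Lemma~\ref{lem:coefficient} gives $\Lambda(\delta+\gamma)-\gamma\ge0.4964$.
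When the test in step~3 succeeds, Proposition~\ref{prop:complete} therefore gives conditional expected value at least $0.5036f(\bs_0)+0.4964f(\bz_0)$.
This quantity never exceeds $f^*(\supp(\bs_0))+\OPT$, so by Lemma~\ref{lem:rare} failed tests remove at most $\gamma\OPT$ from its expectation.
Using~\eqref{eq:surplus} and $0.5036(1-A)\delta>0.0159$, we obtain
\begin{align*}
\E f(\bs_2)&\ge0.5036(F(\bx)+Z)-0.0072Z-\gamma\OPT\\
&\ge0.5036W+0.0159N-0.0072Z-3\gamma\OPT.
\end{align*}
Add $0.013$ times~\eqref{eq:S3}.
The coefficient of $N$ is positive because $0.013Q<0.0157$, and the coefficient of $Z$ exceeds $0.0057$.
Lemma~\ref{lem:sparse} gives $Z\ge0.88W$, and $0.5036+0.0057\cdot0.88>0.5086$.
\end{proof}

\begin{theorem}[Original budgets]\label{thm:original}
For every $k\ge2$ and fixed $d$, Algorithm~\ref{alg:original} runs in polynomial time, always returns a feasible set $S$, and satisfies $\E f^*(S)\ge0.501\OPT$.
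\end{theorem}
\begin{proof}
The better of $\bs_1$ and $\bs_2$ is at least as good as any weighted average of the two.
Conditional on an accurate run, Lemmas~\ref{lem:large} and~\ref{lem:small} give
\[
\E f^*(S)\ge\frac{1.0172\,\E f(\bs_1)+\E f(\bs_2)+0.013\,\E f^*(S_3)}{2.0302}
\ge\frac{1.0172-7\gamma}{2.0302}\OPT>0.50103\OPT.
\]
The run is accurate with probability at least $1-\gamma$.
\end{proof}

\section{Query lower bounds}\label{sec:lower}
All instances in this section have a single cardinality constraint.
Constants in $\Omega(n)$ may depend on $\beta$ and on the target ratio.

\begin{lemma}[Indistinguishability]\label{lem:hide}
Consider a random instance and a fixed reference oracle.
Suppose that each fixed query receives the reference answer except with probability $e^{-\Omega(n)}$.
Suppose also that each fixed $\beta$-feasible set $S$ satisfies $f^*(S)\le\alpha\OPT$ except with probability $e^{-\Omega(n)}$.
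Then every randomized algorithm with $\beta$-feasible output and a constant ratio above $\alpha$ makes $e^{\Omega(n)}$ queries in the worst case.
\end{lemma}
\begin{proof}
Fix the algorithm's random bits and run it on the reference oracle.
If it makes $q$ queries, then with probability $1-(q+1)e^{-\Omega(n)}$ the random instance produces the same run and the output has $f^*(S)\le\alpha\OPT$.
In all cases $f^*(S)\le n\OPT$.
Hence $\E[f^*(S)/\OPT]\le\alpha+n(q+1)e^{-\Omega(n)}$.
Average over the random bits.
\end{proof}

The first two constructions use a function that ignores small correlations.
For $\eta,\sigma>0$ with $\eta+\sigma\le1$, define $\psi$ on $[-1,1]$ by
\[
\psi(0)=0,\qquad \psi'(w)=\min\{1,\pos{w-\eta}/\sigma\}.
\]
Then $\psi(w)=0$ for $w\le\eta$, $0\le\psi(w)\le\pos w$, and $\psi(1)=1-\eta-\sigma/2$.
The derivative $\psi'$ takes values in $[0,1]$ and is $(1/\sigma)$-Lipschitz.

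\subsection{Enlarged budgets with a labeling oracle}
\begin{theorem}[Budget lower bound for $k\ge2$]\label{thm:lower}
Fix $k\ge2$ and $\beta\ge1$.
An algorithm that returns a $\beta$-feasible set with
\[
\E f^*(S)\ge\left(1-\frac1{(1+\sqrt{2\beta+5})^2}\right)\OPT
\]
for every monotone $k$-submodular $f$ needs $e^{\Omega(n)}$ queries, even if it has both a value oracle and a labeling oracle.
Thus ratio $1-\varepsilon$ with subexponentially many queries requires $\beta\ge(1/2-o(1))/\varepsilon$.
\end{theorem}
\begin{proof}
Put $\sigma=1/(1+\sqrt{2\beta+5})$.
Let $\eta>0$ be a small rational constant, and let $r$ be a large integer with $\eta r$ integral.
The ground set consists of disjoint sets $V_1$ and $V_2$ of sizes $\eta r$ and $\lceil4\beta r/\eta\rceil$.
The cardinality bound is $(1+\eta)r$.
Choose uniform signs $\chi\in\{\pm1\}^{V_1}$ and a uniform $r$-element set $O_2\subseteq V_2$.

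Give label $1$ the sign $+1$, all other nonzero labels the sign $-1$, and label $0$ the sign $0$.
For a labeling $\bs$ with support $X$, let
\[
m=\frac{|X\cap V_1|}{|V_1|},\quad
w=\frac{\sum_{e\in V_1}\chi_e\operatorname{sign}(\bs(e))}{|V_1|},\quad
u=\frac{|X\cap V_2|}{2\beta r},\quad
v=\frac{|X\cap O_2|}{r},\quad \bar u=\pos{1-u}.
\]
Define
\begin{equation}\label{eq:hard}
\Phi=\beta+2+\frac{m(2-m)}{2\sigma}-\beta(1-m)\bar u^2-(2-m)\bar u+\psi(w)(v-\eta)\bar u,
\end{equation}
and let $f(\bs)=\Phi+(\eta/n)|\{e:\bs(e)=1\}|$.
Appendix~\ref{app:hard} shows that $f$ is nonnegative, monotone, and $k$-submodular.
Let $f_0$ be obtained by omitting the last term of~\eqref{eq:hard}.
It depends on neither $\chi$ nor $O_2$.
The reference oracle answers value queries by $f_0$, and answers a labeling query $X$ by the labeling $\one_X$ that gives label $1$ to all of $X$.

By Hoeffding's inequality, a fixed labeling has $w\le\eta$ except with probability $e^{-\Omega(n)}$.
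In that case $f=f_0$.
Now fix a set $X$.
If $u<1$, then $\E v\le\eta/2$.
Hence, except with probability $e^{-\Omega(n)}$, we have $(v-\eta)\bar u\le0$ and $f(\one_X)=f_0(\one_X)$.
Assume that both hold.
Label $1$ always has a positive marginal, so every optimal labeling $\bs$ of $X$ has support exactly $X$.
For such a labeling,
\[
f(\bs)\le f_0(\bs)\le f_0(\one_X)=f(\one_X),
\]
and the second inequality is strict unless $\bs=\one_X$.
Thus every labeling oracle must give the reference answer, and $f^*(X)=f_0(\one_X)$.

Put $C=\beta+2+1/(2\sigma)$.
A $\beta$-feasible set $X$ has $\bar u\ge(1-\eta)/2$, so $f_0(\one_X)\le C-1/2+2\eta$.
Labeling $V_1$ according to $\chi$ and adding $O_2$ gives a feasible labeling with $m=w=v=1$. Therefore
\[
\OPT\ge C-1+\psi(1)(1-\eta)\ge C-\sigma/2-2\eta.
\]
The choice of $\sigma$ gives $(1-\sigma)/(2C)=\sigma^2$.
As $\eta\to0$, the ratio of the two bounds tends to $1-(1-\sigma)/(2C-\sigma)<1-\sigma^2$.
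Apply Lemma~\ref{lem:hide} with a sufficiently small $\eta$.
\end{proof}

\subsection{Enlarged budgets with one label}
The balanced rule needs a second label.
The next theorem shows that the loss without it is unavoidable.

\begin{theorem}[Budget lower bound for $k=1$]\label{thm:lower-one}
Fix $\beta\ge1$ and put $L=\max\{100,\lceil\sqrt{8\beta}\rceil\}$.
An algorithm that returns a $\beta$-feasible set with $\E f^*(S)\ge(1-1/(50L))\OPT$ for every nonnegative submodular $f$ needs $e^{\Omega(n)}$ value queries.
Thus ratio $1-\varepsilon$ with subexponentially many queries requires $\beta=\Omega(1/\varepsilon^2)$.
\end{theorem}
\begin{proof}
Use $\psi$ with $\eta=1/100$ and $\sigma=1/2$.
Let $V_1$ and $V_2$ be disjoint sets of sizes $2r$ and $L^2r$, and let the cardinality bound be $2r$.
Choose uniform $r$-element sets $O_1\subseteq V_1$ and $O_2\subseteq V_2$.
For $X\subseteq V_1\cup V_2$, let
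\[
m=\frac{|X\cap V_1|}r,\quad w=\frac{2|X\cap O_1|}r-m,\quad
u=\frac{|X\cap V_2|}{Lr},\quad v=\frac{|X\cap O_2|}r,\quad\bar u=\pos{1-u}.
\]
Put $J_0=\pos{1-m}^2$, $J_1=\pos{1-m+\psi(w)}^2$, and $J=J_1-J_0$.
Since $0\le\psi(w)\le m$, we have $0\le J\le1$. Define
\begin{equation}\label{eq:hard-one}
f(X)=10L+6m(2-m)-\tfrac L2J_0\bar u^2-\pos{u-1}-4mu+Jv\bar u.
\end{equation}
This function is nonnegative because $m\le2$ and $u\le L$.
Appendix~\ref{app:hard} shows that it is submodular.

The reference oracle omits the last term of~\eqref{eq:hard-one}.
A fixed query has $w\le\eta$, and hence $J=0$, except with probability $e^{-\Omega(n)}$.
A fixed $\beta$-feasible set $S$ contains at most a quarter of $V_2$, so it has $v\le0.26$ except with probability $e^{-\Omega(n)}$.
In that case $f^*(S)\le10L+6.26$. On the other hand,
\[
\OPT\ge f(O_1\cup O_2)=10L+6+0.74^2(1-1/L)-4/L>10L+6.5.
\]
The ratio of these bounds is below $1-1/(50L)$, and Lemma~\ref{lem:hide} applies.
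\end{proof}

\subsection{The original budgets}
Let $\Gamma(a)=1-\prod_{i=1}^5(1-a_i)$ for $a\in[0,1]^5$.
We use the smoothing lemmas of Vondr\'ak~\cite[Lemmas 3.1 and 3.2]{vondrak}, applied to the function $\min\{|X|,1\}$ on five points; see also~\cite{msv}.
For every $\eta>0$, they give $\eta'>0$ and a function $\widehat\Gamma$ with three properties:
\begin{itemize}
\item $|\widehat\Gamma-\Gamma|\le\eta$ on $[0,1]^5$;
\item $\widehat\Gamma(a)$ depends only on $\sum_ia_i$ when $\max_{i,j}|a_i-a_j|\le\eta'$;
\item for disjoint $r$-element sets $V_1,\ldots,V_5$ and $a(X)=(|X\cap V_i|/r)_{i\le5}$, the set function $\widehat\Gamma(a(X))$ is monotone and submodular.
\end{itemize}

\begin{theorem}[Ratio upper bound]\label{thm:lower-original}
For every $k\ge2$, an algorithm with feasible output and a constant ratio above $1-(4/5)^4=0.5904$ needs $e^{\Omega(n)}$ value queries.
\end{theorem}
\begin{proof}
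Partition $n=5r$ elements uniformly into $V_1,\ldots,V_5$, and let the cardinality bound be $r$.
If $X_1$ is the set of elements with label $1$, put
\[
f(\bs)=\widehat\Gamma(a(X_1))+\eta+\frac{|\supp(\bs)|-2|X_1|}{5r}.
\]
This function is orthant submodular.
Label $1$ has marginal at least $-1/(5r)$, and every other label has marginal $1/(5r)$, so $f$ is $k$-submodular.
It is nonnegative because $\Gamma(a)\ge\max_ia_i\ge|X_1|/(5r)$.
Giving label $1$ to $V_1$ shows that $\OPT\ge4/5$.

Except with probability $e^{-\Omega(n)}$, the answer to a fixed query is determined by $|X_1|$ and $|\supp(\bs)|$.
This defines the reference oracle.
With the same probability bound, a fixed feasible set $S$ has $a(S)\le(1/5+\eta)\one$. In that case
\[
f^*(S)\le\max_{a\in[0,1/5]^5}\Bigl(\Gamma(a)-\frac25\sum_ia_i\Bigr)+\frac15+O(\eta).
\]
On this box, every partial derivative of $\Gamma$ is at least $(4/5)^4>2/5$.
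The maximum is therefore attained at $a=\one/5$, and $f^*(S)\le4/5-(4/5)^5+O(\eta)$.
Apply Lemma~\ref{lem:hide} with a sufficiently small $\eta$.
\end{proof}

\section{Conclusion}
The barrier of $1/2$ for $k$-submodular maximization under multiple knapsacks depends on having to output the labels.
With deferred labels, it can be exceeded within the original budgets.
With budgets enlarged by $\beta$, the best ratio is $1-\Theta(1/\beta)$ for every $k\ge2$.
Neither monotonicity nor an exact unconstrained solver changes this order, whereas removing the second label changes it in both the monotone and the general case.

Two constants remain undetermined.
The threshold within the original budgets lies between $0.501$ and $0.5904$, and we have not optimized the lower value.
The leading constant of the budget factor lies between $1/2$ and $1$ for monotone objectives, and between $1/2$ and $2$ in general.

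\appendix
\section{Proof of the coefficient inequalities}\label{app:coefficient}
Here $\mu=2\sqrt2-5/2=0.328427\ldots$.
At $u=1/5$, both branches of $h$ have value $\mu/7$ and derivative $8\mu/7$.
Thus $h$ is increasing and continuously differentiable. Moreover,
\[
h(1/25)=\tfrac\mu7\,5^{-8/5}<0.00358,\qquad
h(1)=\mu\bigl(\tfrac87e^{4/5}-1\bigr)>0.506.
\]
Beyond the first zero of $\Lambda$, both differential inequalities are trivial.
Before it, we have $u<1$, and they read
\[
\dot h\le\mu+h,\qquad Qu\dot h\le2h.
\]
The first also gives $|\dot\Lambda|\le1/Q<1$.

For $u\le1/5$, put $s=5u\le1$.
The weighted arithmetic--geometric mean inequality gives
$8s^{3/5}\le3s^{8/5}+5\le s^{8/5}+7$, which is the first inequality.
The second follows from $u\dot h=8h/5$ and $8Q/5<2$.

For $1/5\le u\le1$, the first inequality is an equality.
The second is equivalent to
\[
(2-Qu)e^{u-1/5}\ge7/4.
\]
The left side is log-concave, so it suffices to check the endpoints.
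Its values there are $1.758\ldots$ and $1.764\ldots$.
This proves Lemma~\ref{lem:coefficient}.

\section{Submodularity of the hard functions}\label{app:hard}
In both constructions, adding a labeled element moves $(m,w,u,v)$ in one of four fixed directions.
The two $V_1$-directions change $(m,w)$ in proportion to $(1,\pm1)$.
The two $V_2$-directions correspond to elements outside and inside $O_2$.
A marginal is the integral of the corresponding directional derivative over a segment.
Orthant submodularity means that the second difference for any two labeled elements is nonpositive, and this difference is symmetric in the two elements.
It therefore suffices to check, for each pair of possibly equal directions, that the derivative in one is nonincreasing along the other.

\paragraph{The function~\eqref{eq:hard}.}
Put $P=2-m-\psi(w)(v-\eta)\ge0$.
Up to the factor $1/r$, the derivatives of $\Phi$ for elements outside and inside $O_2$ are
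\[
D_0=\Bigl((1-m)\bar u+\frac P{2\beta}\Bigr)\one_{u<1},\qquad
D_1=\Bigl((1-m+\psi(w))\bar u+\frac P{2\beta}\Bigr)\one_{u<1}.
\]
Recall that $0\le\psi'\le1$ and $|v-\eta|\le1$.
Hence each of $\bar u$, $\one_{u<1}$, $1-m$, $1-m+\psi(w)$, and $P$ is nonnegative and nonincreasing along all four directions.
The same then holds for $D_0$ and $D_1$.

Up to the factor $1/|V_1|$, the derivatives in the $V_1$-directions are
\[
D_\pm=\frac{1-m}\sigma+\beta\bar u^2+\bigl(1\pm\psi'(w)(v-\eta)\bigr)\bar u\ge0.
\]
Along either $V_1$-direction, the first term decreases at rate $1/\sigma$, and the last term increases at rate at most $1/\sigma$.
Thus $\Phi$ is orthant submodular and monotone, and so it is $k$-submodular.
It vanishes at the empty labeling and is therefore nonnegative.
The additional linear term in $f$ preserves these properties.

\paragraph{The function~\eqref{eq:hard-one}.}
Put $Y=Jv$ for $u<1$ and $Y=1$ for $u\ge1$.
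Up to the factor $1/r$, the derivatives for elements outside and inside $O_2$ are
\[
D_i=J_i\bar u-\frac{Y+4m}L\qquad(i=0,1).
\]
The nonnegative functions $J_0$, $J_1$, and $\bar u$ are nonincreasing along all four directions.
Along a $V_2$-direction, $Y$ is nondecreasing because $0\le Jv\le1$.
Along a $V_1$-direction, $J$ decreases at rate at most $4$, so $Y+4m$ is nondecreasing.
This handles every pair that contains a $V_2$-direction.

For two $V_1$-directions, put $a=1-m+\psi(w)\le1$.
The derivative of $J_1$ in one of them is $2\pos a(-1\pm\psi'(w))$.
Along the other, it increases at rate at most $2\cdot2\cdot2+2/\sigma=12$.
The term $J_1v\bar u$ thus contributes at most $12$ to the second derivative, while $6m(2-m)$ contributes $-12$.
The remaining terms are concave in $m$ and do not involve $w$.
Hence $f$ is submodular.

\section*{AI assistance}
This manuscript was written by an AI system. Its proofs have not been refereed or machine-checked.

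\end{document}
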